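# Optimal spectrum estimation with nonadaptive measurements on few copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the spectrum of a $d$-dimensional quantum state can be estimated to total variation error $\varepsilon$ from

$$O\!\left(\max\Big\{1,\frac d{\sqrt t}\Big\}\cdot d^2\min\Big\{\frac1{(\varepsilon\log d)^4},\frac1{(\varepsilon\log d)^2}\Big\}\right)$$

copies, when each measurement acts on at most $t$ copies and all measurements are chosen in advance. This contains both theorems of Bakshi, Singh and Tan [BST26]. It removes adaptivity from their unentangled bound, and it attains their entangled bound with batches of $d^2$ copies at every accuracy. We prove a matching lower bound for nonadaptive protocols, logarithms included, for every $1\le t\le d^2/\log^{13}d$.

The algorithm turns the measurement record into a noncentral Wishart matrix and cancels its noise by adding imaginary noise. The lower bound compares high derivatives of the likelihood with powers of a Gaussian matrix.

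## 1 Introduction

The eigenvalues of a density matrix determine its rank and its entropies. The measurements that estimate them from the fewest copies act coherently on all the copies at once. A device that can hold only $t$ copies must instead work in batches, and it is simpler to operate if its settings never depend on earlier outcomes.

The task is to output a sorted probability vector $\widehat\alpha$ within total variation distance $\varepsilon$ of the spectrum $\alpha$ of an unknown state $\rho$ on $\mathbb C^d$. Write

$$n_\star(k,\varepsilon)=k^2\min\{(\varepsilon\log k)^{-4},(\varepsilon\log k)^{-2}\},\qquad n_\star=n_\star(d,\varepsilon).$$

Following [PTTW26, PSTW26], Bakshi, Singh and Tan [BST26] proved that $O(n_\star)$ copies suffice with a fully entangled measurement. Wang [Wan26, Theorem 5.15] proved that $\Omega(n_\star)$ are necessary, for large $d$ and small $\varepsilon$; see also [FOW26]. With adaptive single-copy measurements, [BST26] use $O(dn_\star)$ copies. They conjecture that this is optimal and ask whether adaptivity can be avoided.

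For full tomography, the effect of the batch size is known: the cost is $\Theta(\max\{1,d/\sqrt t\}\,d^2/\varepsilon^2)$ [CLL24, PSW26, KLMR26]. For spectrum estimation at intermediate batch sizes, we know of no earlier method beyond running tomography or measuring one copy at a time.

| Batch size | Earlier upper bound | Earlier lower bound | This paper (nonadaptive) |
|---|---|---|---|
| $t=1$ | $O(dn_\star)$, adaptive | $\Omega(n_\star)$ | $\Theta(dn_\star)$ |
| $t\le d^2/\log^{13}d$ | $O(\min\{dn_\star,\ d^3/(\sqrt t\,\varepsilon^2)\})$ | $\Omega(n_\star)$ | $\Theta(dn_\star/\sqrt t)$ |
| $t\ge d^2$ | $O(d^2/\varepsilon^2)$; $O(n_\star)$ if $t\gtrsim n_\star$ | $\Omega(n_\star)$ | $\Theta(n_\star)$ |

*Table 1: Copy complexity of spectrum estimation with measurements on at most $t$ copies.*

This leads to the question we study:

> *How does the cost of learning a spectrum depend on the number of copies measured together?*

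### 1.1 Our results

**Theorem 1.1 (Spectrum estimation with $t$-copy measurements).** *For all $d\ge2$, $t\ge1$ and $0<\varepsilon<1$, a nonadaptive $t$-copy protocol outputs $\widehat\alpha$ with $d_{\rm TV}(\widehat\alpha,\alpha)\le\varepsilon$ with probability at least $0.99$, using*

$$O\big(\max\{1,d/\sqrt t\}\;n_\star\big)$$

*copies. If $\rho$ is promised to have rank at most $k$, where $2\le k\le d$, and $t\le\min\{k^2,n_\star(k,\varepsilon)\}$, then $O(d\,n_\star(k,\varepsilon)/\sqrt t)$ copies suffice.*

**Remark.** At $t=1$ the measurement is the uniform POVM, which answers the question of [BST26] on nonadaptive single-copy measurements. At $t=d^2$ the bound is optimal among all protocols. The batches of the entangled algorithm in [BST26] grow without bound as $\varepsilon\to0$, while ours do not. For every $t\le d^2$, the theorem saves a factor of order at least $\log^2d$ over tomography.

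**Theorem 1.2 (Nonadaptive lower bound).** *There are constants $C,d_0,\varepsilon_0>0$ with the following property. Let $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $1\le t\le d^2$, and suppose that $dn_\star/\sqrt t\ge Cd^2\log^2d$. Then every nonadaptive $t$-copy protocol with the guarantee of Theorem 1.1 uses $\Omega(dn_\star/\sqrt t)$ copies.*

**Remark.** Since $n_\star\ge d^2/\log^4d$, the hypothesis holds whenever $t\le d^2/\log^{13}d$ and $d$ is large. It also holds for every $t\le d^2$ once $\varepsilon\le c/\log^2d$. Together with Wang's bound, Theorem 1.1 is therefore optimal among nonadaptive protocols in each of three cases:

- $t\le d^2/\log^{13}d$;
- $t\ge d^2$;
- $\varepsilon\le c/\log^2d$, for any $t$.

In particular, the single-copy rate conjectured in [BST26] is the true rate for nonadaptive protocols.

## 2 Technical overview

### 2.1 From batches to a Gaussian matrix

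On each batch we perform weak Schur sampling and then a pretty good measurement. Up to a classical randomization, this is the measurement introduced for tomography in [PSTW25]. It returns a matrix with $d$ rows and about $\sqrt t$ columns.

Placing these matrices side by side gives a matrix $Z$ with $q\approx n/\sqrt t$ columns. After Poissonization and padding, $ZZ^\dagger$ has the law of $(A+G)(A+G)^\dagger$, apart from a small failure event. Here $AA^\dagger=n\rho$ and $G$ is Gaussian. The batch size enters the remaining classical problem only through $q$.

### 2.2 Cancelling the noise

Thépaut and Verzelen [TV21] studied this Gaussian model under a bound on $\|A\|$, using moment matching. The algorithms of [BST26] enforce a similar bound by an adaptive bucketing step. We need no such bound.

We draw an independent Gaussian $G'$ and form $\Xi=(Z+iG')(Z^\dagger+iG'^\dagger)$. By the classical imaginary-noise formula for Hermite polynomials, $\operatorname{tr}f(\Xi)$ is unbiased for $\operatorname{tr}f(n\rho)$. We take $f(x)=\cos(\omega\sqrt{x+a})$, which is entire and bounded on $[0,\infty)$, so large eigenvalues do no harm. The choices $a=0$ and $a=q$ give the two accuracy regimes. They play the roles of the endpoint and interior Chebyshev bases of [BST26].

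### 2.3 The lower bound

We move the spectrum along a path that preserves $K\approx\log d$ moments, one group of randomly oriented eigenvalues at a time. Hybrid arguments with moment matching appear in [Wan26], and moment-preserving paths appear in Liu's lower bounds for fixed moments [Liu26].

Gaussian integration by parts expresses the derivative along the path through a single derivative of the likelihood, of order $K+1$. For a nonadaptive protocol, this derivative is dominated by the $(K+1)$st power of a Gaussian matrix, whose covariance is essentially the Fisher information. As in [CLL24], Schur–Weyl duality limits that information.

The usual matrix Khintchine inequality would lose a factor $\log d$ in the copy count. We avoid the loss by using the intrinsic freeness inequality of [BBvH23]. It applies as long as no single direction carries too much information. For small $t$, we enforce this by adding slight noise to the prior.

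## 3 Discussion and outlook

**Adaptive protocols.** Theorem 1.2 uses independence of the batches. It does not settle the conjecture of [BST26] for adaptive protocols.

**Batches of nearly $d^2$ copies.** When $\varepsilon>c/\log^2d$, our bounds leave a polylogarithmic gap for some $t$ between $d^2/\log^{13}d$ and $d^2$. Theorem 1.1 cannot be tight throughout this window, since a single batch of $O(n_\star)$ copies suffices.

**Running time.** We analyze copy complexity only. The final fit is stated as an exact minimization.

## 4 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The letters $C,c$ denote positive universal constants. A *Ginibre* matrix has independent complex Gaussian entries with $\mathbb E|G_{ij}|^2=1$, and $\mathsf g_r$ is its law on $\mathbb C^{d\times r}$.

**Definition 4.1.** A *nonadaptive $t$-copy protocol* using $n$ copies first draws a random seed. The seed selects batch sizes $t_j\le t$ with $\sum_jt_j\le n$, and a POVM for each batch. The output is a function of the seed and the outcomes. Sums over continuous outcomes denote integrals.

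For a partition $\lambda$ of $m$, let $\operatorname{ht}(\lambda)$ be its number of rows and $\Pi_\lambda$ the corresponding Schur–Weyl projector on $(\mathbb C^d)^{\otimes m}$. This projector commutes with every $B^{\otimes m}$, and $\operatorname{tr}(\Pi_\lambda B^{\otimes m})=\dim(\lambda)s_\lambda(B)$. Put $(r)_\lambda=\prod_{(i,j)\in\lambda}(r+j-i)$, which is positive when $r\ge\operatorname{ht}(\lambda)$.

**Fact 4.2 (Schur–Weyl duality).**

1. If $G\sim\mathsf g_r$, then $\mathbb E(GG^\dagger)^{\otimes m}=\sum_\lambda(r)_\lambda\Pi_\lambda$.
2. The $m$ one-copy marginals of a state supported on $\Pi_\lambda$ sum to at most $\lambda_1I$.
3. The operator $\Lambda=\sum_\lambda\lambda_1\Pi_\lambda$ satisfies $\Lambda\preceq I+\Lambda^{(i)}$, where $\Lambda^{(i)}$ is the same operator on the copies other than $i$.
4. Measuring $\{\Pi_\lambda\}$ on $\rho^{\otimes m}$ gives $\mathbb E\lambda_1\le m\|\rho\|+2\sqrt m$ and $\mathbb E\operatorname{ht}(\lambda)\le C\sqrt m$.

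Item 1 is Wick's formula together with the Jucys identity. Items 2 and 3 follow from the weights of the irreducible representations and the branching rule. The first bound in item 4 is in [OW17, Theorem 1.4]. For the second, $\operatorname{ht}(\lambda)$ is distributed as the longest strictly decreasing subsequence of an i.i.d. word, so $\Pr[\operatorname{ht}(\lambda)\ge j]\le m^j/j!^2$.

**Fact 4.3 ([Ver18, Theorem 4.6.1]).** An $a\times b$ Ginibre matrix satisfies $\|GG^\dagger-bI\|\le C(\sqrt{b(a+s)}+a+s)$ with probability at least $1-2e^{-s}$.

Let $\mathcal H$ be the real Hilbert space of Hermitian $d\times d$ matrices. For a covariance operator $\Gamma$ on $\mathcal H$, define $\mathcal V(\Gamma)=\|\mathbb EY^2\|$, where $Y$ is any centered random matrix with covariance $\Gamma$. The map $\mathcal V$ is monotone and subadditive, and $\mathcal V(\mathrm{Id})=d$.

**Fact 4.4 (Intrinsic freeness [BBvH23]).** A centered Gaussian $Y\in\mathcal H$ with covariance $\Gamma$ satisfies

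$$\mathbb E\|Y\|\le2\mathcal V(\Gamma)^{1/2}+C\big(\mathcal V(\Gamma)\|\Gamma\|\log^3d\big)^{1/4}.$$

Combined with Gaussian concentration, this has the following consequence. If $\mathcal V(\Gamma)=O(\sigma^2)$ and $\|\Gamma\|=O(\sigma^2/\log^3d)$, then $(\mathbb E\|Y\|^p)^{1/p}=O(\sigma)$ for $p=O(\log d)$.

## 5 Measurements on batches

On a batch of $m$ copies we use the POVM whose outcomes are pairs $(\lambda,Z)$, with $r=\operatorname{ht}(\lambda)\le d$ and $Z\in\mathbb C^{d\times r}$. Its elements are

$$(r)_\lambda^{-1}\,\Pi_\lambda(ZZ^\dagger)^{\otimes m}\,\mathsf g_r(dZ).$$

They are positive, and they sum to the identity by Fact 4.2(1).

The procedure $\mathsf{Sample}(n,q)$ has three steps.

1. Draw $n'\sim\operatorname{Poisson}(n)$, and abort if $n'>2n$.
2. Split $n'$ copies into batches of size $t$ and at most one smaller batch. Measure each batch as above.
3. Concatenate the outcome matrices. Abort if there are more than $q$ columns. Otherwise append independent Ginibre columns to obtain $Z\in\mathbb C^{d\times q}$.

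**Proposition 5.1 (Wishart simulation).** *Let $t\le n$ and $q\ge d$. Put $A=[(n\rho)^{1/2},0]\in\mathbb C^{d\times q}$ and let $G\sim\mathsf g_q$. For every measurable set $\mathcal B$,*

$$\Pr[\text{no abort},\ ZZ^\dagger\in\mathcal B]\le\Pr[(A+G)(A+G)^\dagger\in\mathcal B].$$

*The procedure aborts with probability at most $1/n+Cn/(q\sqrt t)$.*

*Proof.* Fix $H\succeq0$ and set $\Sigma=(I+H)^{-1}$. Weighting $\mathsf g_r$ by $e^{-\operatorname{tr}(HZZ^\dagger)}$ gives $\det(\Sigma)^r$ times the law of $\Sigma^{1/2}G$. Hence, for every $r\ge\operatorname{ht}(\lambda)$, Fact 4.2(1) gives

$$\int e^{-\operatorname{tr}(HZZ^\dagger)}\,\frac{\operatorname{tr}(\Pi_\lambda(ZZ^\dagger\rho)^{\otimes m})}{(r)_\lambda}\,\mathsf g_r(dZ)=\det(\Sigma)^r\dim(\lambda)\,s_\lambda(\Sigma\rho).\tag{1}$$

Each padding column contributes a factor $\det\Sigma$. So a choice of $n'$ and diagrams $(\lambda^j)_j$ that does not abort contributes

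$$\Pr[n']\,\det(\Sigma)^q\prod_j\dim(\lambda^j)\,s_{\lambda^j}(\Sigma\rho)\tag{2}$$

to the Laplace transform of $ZZ^\dagger$.

For a choice that aborts, (2) is still the Laplace transform of a positive measure. Indeed, by the Littlewood–Richardson rule it is a nonnegative combination of functions $\det(\Sigma)^qs_\nu(\Sigma\rho)$ with $\operatorname{ht}(\nu)\le d\le q$, and (1) applies to each with $r=q$.

Summing (2) over all choices gives

$$\det(\Sigma)^q\,\mathbb E(\operatorname{tr}\Sigma\rho)^{n'}=\det(\Sigma)^qe^{-n\operatorname{tr}(\rho(I-\Sigma))}.$$

Completing the square shows that this is the Laplace transform of $(A+G)(A+G)^\dagger$. Uniqueness of Laplace transforms proves the first claim.

Chebyshev's inequality gives $\Pr[n'>2n]\le1/n$. Otherwise there are at most $3n/t$ batches, each with $O(\sqrt t)$ columns in expectation. Markov's inequality finishes the proof. ∎

## 6 Spectrum recovery in the Gaussian model

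**Setup.** In this section $Z=A+G$, with $A,G$ as in Proposition 5.1, and $\operatorname{rank}\rho\le k$. Draw an independent $G'\sim\mathsf g_q$ and set

$$\Xi=(Z+iG')(Z^\dagger+iG'^\dagger).$$

The law of $G'$ is invariant under right multiplication by unitaries, so the law of $\Xi$ given $Z$ depends only on $ZZ^\dagger$. Fix one of the two parameter pairs

$$(a,\kappa)=\big(0,(dq)^{1/4}\big)\qquad\text{or}\qquad(a,\kappa)=\big(q,\sqrt d\big).$$

The function $x\mapsto\cos(\omega\sqrt x)$ is entire, so we may define

$$\widehat\varphi(\omega)=\operatorname{tr}\cos\big(\omega\sqrt{\Xi+aI}\big),\qquad\varphi_\beta(\omega)=\sum_{i=1}^d\cos\big(\omega\sqrt{n\beta_i+a}\big).$$

For a small constant $c_0$, let $\Omega=c_0\log k/\kappa$. Our estimator is

$$\widehat\alpha\in\operatorname*{argmin}_\beta\int_0^\Omega\frac{|\widehat\varphi(\omega)-\varphi_\beta(\omega)|^2}{\omega^2}\,d\omega,\tag{3}$$

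where $\beta$ ranges over sorted probability vectors with at most $k$ nonzero entries.

**Proposition 6.1 (Recovery).** *For either parameter pair,*

$$\mathbb E\,d_{\rm TV}(\widehat\alpha,\alpha)\le C\,\frac{\kappa\sqrt{k(n+ka)}}{n\log k}.$$

### 6.1 Controlling the approximation error

The next lemma adapts the test-function argument of [BST26] to the Euclidean norm. The tent functions are in the spirit of Rio's comparison between Wasserstein and Zolotarev distances [Rio09].

**Lemma 6.2.** *For sorted $y,y'\in\mathbb R^m$ and $\Omega>0$,*

$$\|y-y'\|_2\le\frac{C\sqrt m}\Omega+C\mathcal E,\qquad\mathcal E=\int_{-\Omega}^\Omega\Big|\sum_j\big(e^{i\omega y_j}-e^{i\omega y_j'}\big)\Big|^2\frac{d\omega}{\omega^2}.$$

*Proof.* Put $e=y-y'$, and let $I_j$ be the open interval between $y_j$ and $y'_j$. Because both lists are sorted, intervals with opposite signs of $e_j$ are disjoint. Define

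$$D=\sum_j\operatorname{sgn}(e_j)\mathbf 1_{I_j},\qquad h(x)=\operatorname{sgn}(D(x))\max_j\operatorname{dist}(x,\mathbb R\setminus I_j).$$

Then $h$ is $1$-Lipschitz, and

$$\int hD\ge\tfrac14\|e\|_2^2,\qquad\int h^2\le\sum_j|e_j|^3\le\|e\|_2^3,\qquad\int|D|\le\sqrt m\,\|e\|_2.$$

Let $\psi$ be the probability density proportional to $(\sin(\Omega x/4)/x)^4$. Its Fourier transform is supported in $[-\Omega,\Omega]$, and $\|h-h*\psi\|_\infty\le C/\Omega$. Plancherel's identity gives $\|D*\psi\|_2^2\le\mathcal E$. Splitting $h=(h-h*\psi)+h*\psi$ therefore yields

$$\tfrac14\|e\|_2^2\le C\sqrt m\,\|e\|_2/\Omega+\|e\|_2^{3/2}\mathcal E^{1/2}.$$

One of the two terms on the right is at least $\|e\|_2^2/8$, which proves the lemma. ∎

### 6.2 Variance of the estimated Fourier transform

**Lemma 6.3.** *If $0\le\omega\kappa\le cd$, then $\mathbb E\widehat\varphi(\omega)=\varphi_\alpha(\omega)$ and*

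$$\mathbb E|\widehat\varphi(\omega)-\varphi_\alpha(\omega)|^2\le C\omega^2\kappa^2e^{C\omega\kappa}.$$

*Proof.* Write $N=G+iG'$ and $\tilde N=G^\dagger+iG'^\dagger$, so that $\Xi=(A+N)(A^\dagger+\tilde N)$. Let $N_1$ be the first $d$ columns of $N$ and $N_2$ the rest. Split the rows of $\tilde N$ in the same way. Then $\Xi=UV+E$, where

$$U=(n\rho)^{1/2}+N_1,\qquad V=(n\rho)^{1/2}+\tilde N_1,\qquad E=N_2\tilde N_2.$$

*Linearization.* Put $\mu=\sqrt{dq}/\kappa$ and

$$\mathcal M=\begin{pmatrix}0&U&(E+aI)/\mu\\V&0&0\\\mu I&0&0\end{pmatrix}.$$

In $\mathcal M^2$, the $(1,1)$ block is $\Xi+aI$, and the other blocks in the first row and column vanish. Hence the $(1,1)$ block of $\cos(\omega\mathcal M)$ is $\cos(\omega\sqrt{\Xi+aI})$. Let $S$ be the entire function $\sin(\omega\sqrt x)/\sqrt x$ evaluated at $\Xi+aI$. Then $SU$, $VS$ and $\mu S$ are blocks of $\sin(\omega\mathcal M)$.

The matrix $\mathcal M$ is the sum of a Hermitian matrix and a matrix $R$ whose three nonzero blocks are $N_1$, $\tilde N_1$ and $(E+(a-\mu^2)I)/\mu$. Thus $\|e^{\pm i\omega\mathcal M}\|\le e^{\omega\|R\|}$, and

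$$|\widehat\varphi(\omega)|\le de^{\omega\|R\|},\qquad\|SU\|,\ \|VS\|,\ \mu\|S\|\le e^{\omega\|R\|}.\tag{4}$$

*The size of $R$.* Let $G_2,G_2'$ be the last $q-d$ columns of $G,G'$, and put $G_\pm=(G_2\pm G_2')/\sqrt2$. Then

$$E=G_2G_2^\dagger-G_2'G_2'^\dagger+i\big(G_+G_+^\dagger-G_-G_-^\dagger\big).$$

Fact 4.3 gives $\|E\|\le C\sqrt{dq}\,(1+s/d)$ except with probability $Ce^{-s}$. For both parameter pairs, $\kappa\ge\sqrt d$ and $|a-\mu^2|/\mu\le\kappa$. Therefore $\|R\|\le C\kappa(1+s/d)$ except with probability $Ce^{-s}$. Integrating this tail for $\omega\kappa\le cd$ gives

$$\mathbb Ee^{4\omega\|R\|}\le Ce^{C\omega\kappa}.\tag{5}$$

*The mean.* Rotating the pair $(G,G')$ by an angle $\theta$ preserves its law and multiplies both $N$ and $\tilde N$ by $e^{i\theta}$. The function

$$\zeta\mapsto\operatorname{tr}\cos\Big(\omega\sqrt{(A+\zeta N)(A^\dagger+\zeta\tilde N)+aI}\Big)$$

is entire. Its average over the unit circle equals its value at $0$, which is $\varphi_\alpha(\omega)$. Bounds (4) and (5) justify exchanging this average with the expectation.

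*The variance.* Differentiation gives

$$d\widehat\varphi=-\frac\omega2\operatorname{tr}\big[(A^\dagger+\tilde N)S\,dN+S(A+N)\,d\tilde N\big].$$

By (4), the squared gradient with respect to $(G,G')$ is at most

$$C\omega^2e^{2\omega\|R\|}\Big(d+\big(\|N_2\|_{\rm HS}^2+\|\tilde N_2\|_{\rm HS}^2\big)/\mu^2\Big).$$

The last factor has $L^2$ norm $O(d+dq/\mu^2)=O(\kappa^2)$. The Gaussian Poincaré inequality, Cauchy–Schwarz and (5) complete the proof. ∎

### 6.3 Proof of Proposition 6.1

Let $\mathcal N$ be the objective in (3) at $\beta=\alpha$. For small enough $c_0$, Lemma 6.3 gives

$$\mathbb E\mathcal N\le C\Omega\kappa^2k^{1/4}\le C\kappa\sqrt k/\log k.$$

By minimality and the triangle inequality, $\int_0^\Omega|\varphi_\alpha-\varphi_{\widehat\alpha}|^2\omega^{-2}\,d\omega\le4\mathcal N$.

For $i\le k$, set $y_i=\sqrt{n\alpha_i+a}$ and $\widehat y_i=\sqrt{n\widehat\alpha_i+a}$. The remaining $d-k$ terms cancel in $\varphi_\alpha-\varphi_{\widehat\alpha}$. Applying Lemma 6.2 to the lists $(\pm y_i)$ and $(\pm\widehat y_i)$ gives $\mathbb E\|y-\widehat y\|_2\le C\kappa\sqrt k/\log k$. Finally,

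$$2n\,d_{\rm TV}(\widehat\alpha,\alpha)=\sum_{i\le k}|y_i-\widehat y_i|(y_i+\widehat y_i)\le2\sqrt{n+ka}\,\|y-\widehat y\|_2.\qquad∎$$

## 7 Algorithm and analysis

Suppose first that $\operatorname{rank}\rho\le k$ and $t\le\min\{k^2,n_\star(k,\varepsilon)\}$. Choose a large constant $C_2$, and then a much larger constant $C_1$.

> **Algorithm 7.1 (Spectrum estimation).** Set $n=\lceil C_1d\,n_\star(k,\varepsilon)/\sqrt t\,\rceil$ and $q=\lceil C_2n/\sqrt t\,\rceil$.
>
> 1. **Measure.** Run $\mathsf{Sample}(n,q)$ to obtain $Z$.
> 2. **Add imaginary noise.** Draw $G'$ and form $\Xi$.
> 3. **Fit.** Use $(a,\kappa)=(0,(dq)^{1/4})$ if $\varepsilon\log k>1$, and $(a,\kappa)=(q,\sqrt d)$ otherwise. Output the minimizer (3).

### 7.1 Proof of Theorem 1.1

The assumptions on $t$ give $t\le n$, $q\ge d$ and $kq\ge n$. By Proposition 5.1, the abort probability is at most $0.005$. The probability of any other failure is at most its value in the Gaussian model, where Proposition 6.1 applies.

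**Large error: $\varepsilon\log k>1$.** The expected error is at most

$$\frac{C(dq)^{1/4}\sqrt k}{\sqrt n\,\log k}\le\frac C{\log k}\Big(\frac{C_2dk^2}{n\sqrt t}\Big)^{1/4}\le C\Big(\frac{C_2}{C_1}\Big)^{1/4}\varepsilon.$$

**Small error: $\varepsilon\log k\le1$.** Since $n\le kq$, the expected error is at most

$$\frac{Ck\sqrt{dq}}{n\log k}\le\frac C{\log k}\Big(\frac{C_2dk^2}{n\sqrt t}\Big)^{1/2}\le C\Big(\frac{C_2}{C_1}\Big)^{1/2}\varepsilon.$$

In both cases, Markov's inequality bounds the failure probability by $0.005$ once $C_1$ is large. The protocol uses at most $2n$ copies. This proves the rank-$k$ statement. Taking $k=d$ proves the general statement for $t\le\min\{d^2,n_\star\}$.

**Larger batches.** If $d^2\le\min\{t,n_\star\}$, use batches of size $d^2$. The remaining case is $n_\star<\min\{t,d^2\}$. By [BST26, Theorem 1.1], a single joint measurement on $C_3n_\star$ copies solves the problem, for some constant $C_3$. If $t\ge C_3n_\star$, use that measurement. Otherwise run Algorithm 7.1 with batches of size $\lfloor n_\star\rfloor\ge t/(2C_3)$. ∎

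## 8 Lower bound for nonadaptive protocols

**Setup.** Throughout, $d$ is sufficiently large. For a large constant $C_4$ and a small constant $\gamma$, define

$$K=\lceil5\log d\rceil,\qquad L=\max\{C_4\varepsilon K,(C_4\varepsilon K)^2\},\qquad J=\lceil\sqrt{30L}\,\rceil,$$

$$\sigma=\frac{\gamma d}L,\qquad\tau=\frac{\sigma^2}{\log^3d},\qquad n=\frac{\sigma^2d}{\sqrt t}.$$

Then $n=\Theta(dn_\star/\sqrt t)$, and we show that no protocol using at most $n$ copies succeeds. Taking $\varepsilon_0$ small ensures $J\le K/4$ and $L\le K^2$. Taking the constant in Theorem 1.2 large ensures

$$n\ge4(K+1)^2d^2,\qquad L\sqrt t\le d.\tag{6}$$

The second inequality follows from $t\le d^2$ when $L\le1$, and from the first inequality when $L>1$. The constants $C,c$ below do not depend on $C_4$ or $\gamma$.

For $X\in\mathcal H$, write $X^\circ=X-(\operatorname{tr}X/d)I$ and $\rho(X)=(I+X^\circ)/d$. Let

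$$\mathcal K=\{X:\ \|X\|\le3L,\ X^\circ\succeq-I/2\},\qquad\mathcal K_0=\{X:\ \|X\|\le2L,\ X^\circ\succeq-I/4\}.$$

For $X\in\mathcal K$, the matrix $\rho(X)$ is a state with $\rho(X)\succeq I/(2d)$ and $\|\rho(X)\|\le7/\sqrt t$.

### 8.1 The hard instance

**Lemma 8.1 (Moment-preserving path).** *Let $b=\lceil\sqrt d\rceil$. There is a $C^1$ path $u:[0,1/2]\to[0,1]^b$ such that:*

1. *$\sum_iu_i(s)^j$ does not depend on $s$ for $j\le K$, and $\frac1b\sum_iu_i(s)\le3/J^2$;*
2. *$|u_i'(s)|\le K^C$;*
3. *the sorted lists $u(0)$ and $u(1/2)$ are at $\ell_1$ distance at least $cb/(JK)$.*

*Proof.* On $[0,\pi]$, define the weight and probability densities

$$w(\theta)=1+\Big(\frac{\sin(J\theta/2)}{\sin(\theta/2)}\Big)^4,\qquad\nu_s(\theta)=\frac{w(\theta)(1+s\cos3K\theta)}{\int w}.$$

The weight is a cosine polynomial of degree $2J-2$, so $\int\cos(j\theta)\,\nu_s$ does not depend on $s$ for $j\le K$. The Jackson and Fejér kernel integrals give $\int w=\pi(1+(2J^3+J)/3)$ and $\int w\sin^2(\theta/2)\le3\pi J/2$. Hence $\nu_s\ge cJ^{-3}$, and $\sin^2(\theta/2)$ has mean at most $3/J^2$.

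*Separation.* The function $h=\frac1{3K}(\sin\theta-\frac1{3K})_+\cos3K\theta$ satisfies $|dh/d\theta|\le2\sin\theta$. It is therefore $4$-Lipschitz as a function of $\sin^2(\theta/2)$. The integrand $h(\nu_{1/2}-\nu_0)$ is nonnegative. On $[\pi/(4J),\pi/(2J)]$ we have $w\ge cJ^4$ and $\sin\theta-\frac1{3K}\ge\frac1{3J}$, and this interval contains at least three periods of $\cos^2 3K\theta$. Thus

$$\int h\,(\nu_{1/2}-\nu_0)\ge c/(JK).\tag{7}$$

*Discretization.* Let $\bar\theta_i(s)$ be the $(i-\frac12)/b$ quantile of $\nu_s$. The empirical measure of these points is within $\pi/b$ of $\nu_s$ in Wasserstein distance, and $|\bar\theta_i'|\le K^C$. For $\xi\in\mathbb R^K$, put $\theta_i=\bar\theta_i+\sum_{l\le K}\xi_l\sin l\bar\theta_i$ and

$$\Psi_j(\xi,s)=\frac1j\Big(\frac1b\sum_i\cos j\theta_i-\int\cos(j\theta)\,\nu_0\Big),\qquad 1\le j\le K.$$

At $\xi=0$ we have $|\Psi_j|\le\pi/b$. The Jacobian there has entries $-\int\sin(j\theta)\sin(l\theta)\,\nu_s+O(K/b)$. Since $\nu_s\ge cJ^{-3}$, its inverse has norm at most $CJ^3$. The Jacobian is also $K^C$-Lipschitz in $\xi$.

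As $b$ exceeds every fixed power of $K$, the map $\xi\mapsto\xi-\partial_\xi\Psi(0,s)^{-1}\Psi(\xi,s)$ is a contraction of a ball of radius $K^C/b$ about $0$. Its fixed point $\xi(s)$ solves $\Psi=0$. By the implicit function theorem, $\xi(s)$ is $C^1$ with derivative at most $K^C$.

Take $u_i=\sin^2(\theta_i/2)$. Items 1 and 2 follow. Item 3 follows from (7), because the discretization changes Wasserstein distances by at most $K^C/b$. ∎

**The prior.** Let $g=\lfloor d/(2b)\rfloor$ and $D=d-(g-1)b\ge d/2$, and write $x_i(s)=Lu_i(s)$. Fix $s_1,\dots,s_g\in[0,1/2]$. Independently for each group $l\le g$, take the $b$ largest eigenvalues of

$$\sum_{i\le b}x_i(s_l)\,v_iv_i^\dagger,\tag{8}$$

where the $v_i$ are independent complex Gaussian vectors in $\mathbb C^D$ with covariance $I/D$. Let $X'$ have these $gb$ eigenvalues, padded with zeros, and a Haar-random eigenbasis. Finally, set

$$X=X'+W/\sqrt\tau,$$

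where $W$ is an independent standard Gaussian vector in $\mathcal H$.

Condition on the eigenvalues and eigenvectors of all groups except $l$. By unitary invariance, group $l$ then has the law (8) on the $D$-dimensional orthogonal complement of those eigenvectors.

Call $X'$ *typical* if the sorted eigenvalues of every group $l$ are within $CLd^{-1/4}$ of the sorted $x_i(s_l)$. Call $W$ *typical* if $\|W\|\le3\sqrt d$. By Fact 4.3 for the Gram matrix of the $v_i$, Weyl's inequality and the standard GUE norm bound, both are typical except with probability $e^{-\sqrt d/2}$. In that case $X'\succeq0$ and $\operatorname{tr}X'/d\le1/10$. Moreover,

$$\|X-X'\|\le\delta:=Ld^{-1/3},\qquad X,X'\in\mathcal K_0.$$

Suppose all $s_l$ equal $s$. A typical $\rho(X)$ then has spectrum within $CLd^{-1/4}\le\varepsilon$ in total variation of a fixed vector $\alpha(s)$. This vector is the spectrum of $\rho(\cdot)$ at the matrix with $g$ copies of the list $x(s)$, padded with zeros. The trace of that matrix does not depend on $s$. So Lemma 8.1 gives, for large $C_4$,

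$$d_{\rm TV}(\alpha(0),\alpha(1/2))\ge\frac{cL}{JK}\ge5\varepsilon.\tag{9}$$

### 8.2 Derivatives of the likelihood

Fix the seed of the protocol. Refine each POVM element $M_z$ into the elements $\Pi_\lambda M_z\Pi_\lambda$, which can only add information. Let $p_z(X)$ be the probability of the full record $z$ in the state $\rho(X)$.

Fix $X\in\mathcal K$ and write $\rho=\rho(X)$. For batch $j$, expand the likelihood ratio of $X+H$ against $X$ as

$$1+\sum_{m\ge1}\langle\ell_{j,m},H^{\otimes m}\rangle.$$

Each $\ell_{j,m}$ is a random symmetric tensor of mean zero, and different batches are independent. Let $\Gamma_{j,m}$ be the covariance of $\ell_{j,m}$. The Fisher information is $F_X=\sum_j\Gamma_{j,1}$.

For a Hermitian operator $B$ on $t_j$ copies, put $\|B\|_\rho^2=\operatorname{tr}(B(\rho^{-1})^{\otimes t_j}B)$. Applying Cauchy–Schwarz to each outcome gives

$$\sum_z\frac{\operatorname{tr}(M_zB)^2}{\operatorname{tr}(M_z\rho^{\otimes t_j})}\le\|B\|_\rho^2.\tag{10}$$

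**Lemma 8.2 (Information in a batch).** *For $X\in\mathcal K$,*

$$\Gamma_{j,m}\preceq\binom{t_j}m\Big(\frac2d\Big)^m\mathrm{Id},\qquad\|F_X\|\le\frac{2\sigma^2}{\sqrt t},\qquad\mathcal V(F_X)\le C\sigma^2.$$

*Proof.* Let $\Theta\in\mathcal H^{\otimes m}$ be symmetric, and let $O$ be its projection onto traceless matrices in every factor. Then $\langle\ell_{j,m},\Theta\rangle=\operatorname{tr}(M_zB)/\operatorname{tr}(M_z\rho^{\otimes t_j})$, where

$$B=d^{-m}\sum_{|\mathcal I|=m}O_{\mathcal I}\otimes\rho^{\otimes\mathcal I^c}.$$

The partial traces of $O$ vanish, so distinct subsets $\mathcal I$ are orthogonal for $\|\cdot\|_\rho$. Now (10) and $\rho^{-1}\preceq2dI$ give the first bound. Summing the case $m=1$ over batches gives $\|F_X\|\le2n/d$, which is the second.

For the third, consider an outcome $M_z$ supported on $\Pi_\lambda$. The state

$$\eta=\frac{(\rho^{1/2})^{\otimes t_j}M_z(\rho^{1/2})^{\otimes t_j}}{\operatorname{tr}(M_z\rho^{\otimes t_j})}$$

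is also supported on $\Pi_\lambda$. Let $\eta_i$ be its one-copy marginals. Then $\ell_{j,1}=R^\circ$, where $R=d^{-1}\rho^{-1/2}(\sum_i\eta_i)\rho^{-1/2}$. Fact 4.2(2) gives $0\preceq R\preceq2\lambda_1I$.

We have $\mathbb E[\lambda_1\eta]=(\rho^{1/2})^{\otimes t_j}\Lambda(\rho^{1/2})^{\otimes t_j}$. By Fact 4.2(3) and (4),

$$\mathbb E[\lambda_1\eta_i]\preceq(1+t\|\rho\|+2\sqrt t)\,\rho\preceq10\sqrt t\,\rho.$$

Therefore $\mathbb ER^2\preceq2\mathbb E[\lambda_1R]\preceq(20t_j\sqrt t/d)I$. Since $(R^\circ)^2\preceq2R^2+2(\operatorname{tr}R^2/d)I$, summing over batches proves the claim. ∎

For an orthonormal basis $(E_a)$ of $\mathcal H$, let $\nabla=\sum_aE_a\partial_a$. This is a matrix of commuting differential operators. A polynomial $f$ on $\mathcal H$ thus defines a differential operator $f(\nabla)$.

**Lemma 8.3 (Gaussian comparison).** *Let $X\in\mathcal K$, and let $f$ be a complex homogeneous polynomial of degree $k\le K+1$. If $Y$ is a centered Gaussian with covariance $\Gamma=F_X+(\sigma^2/d)\mathrm{Id}$, then*

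$$\sum_z|f(\nabla)p_z(X)|\le2^{k+1}\big(\mathbb E|f(Y)|^2\big)^{1/2}.$$

*Proof.* Write $f(Y)=\langle\Theta,Y^{\otimes k}\rangle$ with $\Theta$ symmetric. Then

$$\frac{f(\nabla)p_z(X)}{p_z(X)}=k!\sum_{\sum_jm_j=k}\Big\langle\Theta,\bigotimes_{j:\,m_j>0}\ell_{j,m_j}\Big\rangle.$$

Terms with different supports $\{j:m_j>0\}$ are orthogonal, and each support carries at most $2^k$ terms. The second moment is therefore at most

$$2^kk!^2\sum_{\sum_jm_j=k}\Big\langle\Theta,\Big(\bigotimes_j\Gamma_{j,m_j}\Big)\Theta\Big\rangle\le2^kk!^2\sum_{a+r=k}\frac{\beta_r}{a!}\big\langle\Theta,(F_X^{\otimes a}\otimes\mathrm{Id}^{\otimes r})\Theta\big\rangle.$$

Here $a$ counts the indices with $m_j=1$. We applied Lemma 8.2 to the other indices and dropped the requirement that indices be distinct, which only adds nonnegative terms. The number $\beta_r$ is the coefficient of $y^r$ in

$$\prod_j\Big(1+\sum_{m\ge2}\binom{t_j}m(2y/d)^m\Big).$$

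At $y=d/(2\sqrt{nt})$, this product is at most $\exp(\sum_jt_j^2/(nt))\le e$. By (6) and $r!\le(K+1)^r$,

$$\beta_r\le e\,(2\sqrt{nt}/d)^r\le e\,(\sigma^2/d)^r/r!.$$

The binomial theorem now bounds the second moment by $e\,2^k\,k!\langle\Theta,\Gamma^{\otimes k}\Theta\rangle$. The quantity $k!\langle\Theta,\Gamma^{\otimes k}\Theta\rangle$ is the squared norm of the top Hermite component of $f(Y)$, so it is at most $\mathbb E|f(Y)|^2$. Cauchy–Schwarz finishes the proof. ∎

### 8.3 Removing the most informative directions

Fact 4.4 requires a covariance of norm $O(\tau)$. The next lemma isolates the directions in which this fails.

**Lemma 8.4.** *For $X'\in\mathcal K_0$ there is an orthogonal projection $T$ on $\mathcal H$ with $\mathcal V(\tau T)\le C\sigma^2$ and the following property. For every $X\in\mathcal K$ with $\|X-X'\|\le\delta$, the covariance $\Gamma=(1-T)F_X(1-T)$ satisfies $\|\Gamma\|\le C\tau$ and $\mathcal V(\Gamma)\le C\sigma^2$.*

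*Proof.* If $t\ge\log^6d$, take $T=0$ and apply Lemma 8.2. Otherwise, let $T$ project onto the eigenspaces of $F_{X'}$ with eigenvalue at least $\tau$. Then $\tau T\preceq F_{X'}$, which gives the first claim.

Write $\rho=\rho(X)$ and $\rho'=\rho(X')$. We have $\rho\succeq(1-4\delta)\rho'$, so $\rho^{\otimes m}\succeq\frac12\rho'^{\otimes m}$ for $m\le t$. Also $\|\rho-\rho'\|_{\rho'}^2\le8\delta^2$, so

$$\|\rho^{\otimes m}-\rho'^{\otimes m}\|_{\rho'}^2\le(1+8\delta^2)^m-1\le Cm\delta^2.$$

Let $B$ and $B'$ be the derivatives of $\rho(\cdot)^{\otimes t_j}$ in a direction $H$, taken at $X$ and $X'$. The triangle inequality gives $\|B-B'\|_{\rho'}^2\le Ct_j^3\delta^2\|H\|_{\rm HS}^2/d$. Apply (10) to $B-B'$ and sum over batches:

$$F_X\preceq4F_{X'}+C\sigma^2t^{3/2}\delta^2\,\mathrm{Id}\preceq4F_{X'}+\tau\,\mathrm{Id}.$$

It follows that $\|\Gamma\|\le5\tau$ and $TF_XT\preceq5F_{X'}$. Finally, $\Gamma\preceq2F_X+2TF_XT$, so Lemma 8.2 bounds $\mathcal V(\Gamma)$. ∎

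**A cutoff.** The prior has Gaussian tails, so we multiply the likelihood by a smooth function $\chi:\mathcal H\to[0,1]$. It equals $1$ near $\mathcal K_0$ and is supported in $\mathcal K$. To construct it, take the indicator of the $r_0/2$-neighborhood of $\mathcal K_0$, where $r_0=\min\{L,1/4\}$. Convolve it $K+1$ times with a smooth bump of radius $r_0/(4K+4)$. Placing each derivative on a different bump bounds the derivatives of order $m\le K+1$ in unit directions by $(d^C\sigma)^m$.

Put $\Phi_z=\chi p_z$. Lemmas 8.2 and 8.3 and the Leibniz rule give, at every $X\in\mathcal H$ and in unit directions,

$$\sum_z|\partial^m\Phi_z(X)|\le2(d^C\sigma)^m\qquad(m\le K+1).\tag{11}$$

Now fix a group $l$. Let $P$ project onto the complement of the eigenvectors of the other groups, and represent group $l$ by vectors $v_i$ as in (8). For a fixed $i$, define

$$f(Y)=v_i^\dagger(PYP)^{K+1}v_i.$$

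**Lemma 8.5 (Derivative bound).** *With the outer expectation taken over $X'$ and the $v_i$,*

$$\mathbb E\sum_z\big|\mathbb E_W\,f(\nabla)\Phi_z(X'+W/\sqrt\tau)\big|\le(C\sigma)^{K+1}.$$

*Proof.* Put $k=K+1$. For typical $X'$, take $T$ from Lemma 8.4, and otherwise take $T=0$. Let $W'$ be an independent copy of $W$, and put $S=\sqrt\tau\,(TW+iTW')$.

Independent scalar standard Gaussians satisfy $\mathbb E\phi^{(m)}(w)=\mathbb E(w+iw')^m\phi(w)$. Applying this in each coordinate of the range of $T$ gives

$$\mathbb E_W\,f(\nabla)\Phi_z(X)=\mathbb E_{W,W'}\,f\big((1-T)\nabla+S\big)\Phi_z(X).$$

The real and imaginary parts of $S$ have covariance $\tau T$. By Fact 4.4, $(\mathbb E\|S\|^{2k})^{1/2k}\le C\sigma$.

Suppose $X'$ and $W$ are typical. Then $\Phi_z=p_z$ near $X$. The degree-$a$ part of the polynomial $Y\mapsto f((1-T)Y+S)$ is bounded in modulus by

$$\|v_i\|^2\binom ka\|(1-T)Y\|^a\|S\|^{k-a}.$$

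For the Gaussian $Y$ of Lemma 8.3, Lemma 8.4 and Fact 4.4 give $(\mathbb E\|(1-T)Y\|^{2k})^{1/2k}\le C\sigma$. Applying Lemma 8.3 to each homogeneous part yields

$$\sum_z\big|f((1-T)\nabla+S)\Phi_z(X)\big|\le2\|v_i\|^2(C\sigma+\|S\|)^k.$$

The expectation of the right side is at most $(C\sigma)^k$.

In the atypical case, expand $(1-T)\nabla$ in an orthonormal basis and use (11). The same sum is then at most $2\|v_i\|^2(d^C\sigma+\|S\|)^k$. This case has probability at most $e^{-\sqrt d/2}$, while $d^{Ck}=e^{O(\log^2d)}$. By Cauchy–Schwarz, it contributes at most $\sigma^k$. ∎

### 8.4 Proof of Theorem 1.2

Let $Q(z)=\mathbb E\,\Phi_z(X)$ under the prior with parameters $s_1,\dots,s_g$. We differentiate in $s_l$. Write $\nabla_P=P\nabla P$, with the convention that $\nabla_P$ acts only on $\Phi_z$. Then

$$\partial_{s_l}Q(z)=\sum_ix_i'\;\mathbb E\big[v_i^\dagger\nabla_Pv_i\,\Phi_z(X)\big].$$

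The matrix $X$ depends on $v_i$ through the term $x_iv_iv_i^\dagger$. Complex Gaussian integration by parts, $\mathbb E[\bar v_a\phi]=D^{-1}\mathbb E[\partial_{v_a}\phi]$, gives for every $j\ge1$

$$\mathbb E\big[v_i^\dagger\nabla_P^jv_i\,\Phi_z\big]=\frac1D\,\mathbb E\big[\operatorname{tr}(\nabla_P^j)\,\Phi_z\big]+\frac{x_i}D\,\mathbb E\big[v_i^\dagger\nabla_P^{j+1}v_i\,\Phi_z\big].$$

Iterating $K$ times, we obtain

$$\partial_{s_l}Q(z)=\sum_{j=1}^K\frac{\sum_ix_i'x_i^{j-1}}{D^j}\,\mathbb E\big[\operatorname{tr}(\nabla_P^j)\,\Phi_z\big]+\sum_ix_i'\Big(\frac{x_i}D\Big)^K\mathbb E\big[v_i^\dagger\nabla_P^{K+1}v_i\,\Phi_z\big].$$

The first sum vanishes, because the path preserves the first $K$ power sums. Lemmas 8.1 and 8.5 bound the second:

$$\sum_z|\partial_{s_l}Q(z)|\le b\,LK^C(L/D)^K(C\sigma)^{K+1}\le b\,dK^C(2C\gamma)^{K+1}.$$

Choose $\gamma$ so that $2C\gamma\le1/2$, and move the groups from $0$ to $1/2$ one at a time. The endpoint measures $Q_0$ and $Q_{1/2}$ satisfy

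$$\|Q_0-Q_{1/2}\|_1\le d^2K^C2^{-K}=o(1).$$

This holds for every seed, and the prior does not depend on the seed. The bound therefore also holds when the seed is included in the record.

Suppose the protocol succeeds with probability $0.99$ on every state. Consider the event that its output is within $2\varepsilon$ of $\alpha(0)$. Under $Q_0$ this event has mass at least $0.99-o(1)$. By (9), under $Q_{1/2}$ it has mass at most $0.01+o(1)$. This contradicts the last display and proves Theorem 1.2. ∎
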